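\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
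\newtheorem{remark}[theorem]{Remark}

\title{Lewis weights and the cost of deconvolution\\ under the linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the density $g_0$ of $n$ i.i.d.\ regression coefficients from $m$ observations $\bY=X\bfbeta+\boldsymbol\epsilon$. The noise is Gaussian with known variance, and $g_0$ is $\alpha$-H\"older, $\alpha\le1$, and bounded away from zero on its support, a known interval. \citet{SW} showed that the sup-norm rate available when $\bfbeta$ is observed directly is retained if the smallest eigenvalue of $X^\top X$ is large enough. We give a necessary and sufficient condition that applies to every design, of any rank. Up to logarithmic factors in each quantity, the direct-observation rate is attainable if and only if a constant fraction of the Lewis weights of the design are at most $n^{-1/(2\alpha+1)}$. Under a restricted invertibility condition, the same weights determine the minimax rate up to logarithms, and a two-stage P\'olya tree posterior attains it. This covers centered Gaussian designs with well-conditioned covariance, for all sample sizes and noise levels. For $\alpha=1$ and unit noise their rate is $\max\{n^{-1/3},1-m/n\}$ up to logarithms, so the rate $n^{-1/3}$ persists with fewer observations than coefficients, where the earlier guarantee needed about $n^2$. For $\alpha>1/2$, our condition also gives the direct-observation rate in $L^1$, up to logarithms, for the fully hierarchical posterior with the prior conditioned to be bounded below.
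\end{abstract}

\section{Introduction}

Empirical Bayes methods treat a long vector of parameters as a sample from a common distribution,
\begin{equation}\label{eq:prior}
\beta_{0j}\overset{iid}{\sim}G_0,\qquad j=1,\dots,n,
\end{equation}
and learn $G_0$ from the data. If the parameters could be seen, this would be ordinary density estimation. An $\alpha$-H\"older density could then be recovered in sup-norm at the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$, which P\'olya tree posteriors achieve \citep{Castillo}. When each parameter is seen through independent Gaussian noise of fixed variance, the optimal rates are only logarithmic \citep{Fan91}, although they improve if the variance shrinks with $n$ \citep{Delaigle}.

This article concerns the linear model
\begin{equation}\label{eq:lik}
\bY=X\bfbeta_0+\sigma\xi,\qquad \xi\sim\calN(0,I_m),
\end{equation}
in which each coefficient is obscured both by noise and by the other coefficients. \citet{MSS} proved consistency of the nonparametric maximum likelihood estimator of $G_0$ for well-conditioned designs with $m\ge n$, and \citet{FGSW} extended this to some designs with $m<n$. \citet{FSWW} showed that, for a broad class of designs, consistency in Wasserstein distance is possible exactly when $m\ge n^{1-o(1)}$, and achieved it by a method of moments. \citet{HZ} applied a composite likelihood to the least squares estimates and obtained logarithmic Wasserstein rates when the standard errors are of order one. These works are directed at regimes where deconvolution is severely ill-posed.

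\citet{SW} studied the opposite regime. They analyzed the hierarchical P\'olya tree method of \citet{WWYB} for a H\"older density bounded away from zero on a known interval. Write $h_n=n^{-1/(2\alpha+1)}$. They proved that the posterior contracts at Castillo's rate if $\lambda_{\min}(X^\top X)/\sigma^2$ exceeds $(n/h_n)^{3/2}$, up to logarithms. Their theorem raises two questions. For which designs is the regression as informative about $G_0$ as the coefficients themselves? And how much is lost for the other designs?

We answer the first question for every design, and the second under a restricted invertibility condition, in both cases up to logarithmic factors and for the same class of densities. The answers are given by the unique positive solution $w=(w_1,\dots,w_n)$ of
\begin{equation}\label{eq:lewis}
w_j^2=\Big[\big(\sigma^{-2}X^\top X+\diag(w)^{-1}\big)^{-1}\Big]_{jj},\qquad j=1,\dots,n.
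\end{equation}
The direct-observation rate is attainable if and only if about $n$ of the $w_j$ are at most about $h_n$ (Theorem~\ref{thm:main}). Under restricted invertibility the minimax rate is $h_*^\alpha$, where $h_*$ is the smallest $t$ such that at least $t^{-(2\alpha+1)}$ weights are at most $t$ (Theorems~\ref{thm:upper} and~\ref{thm:diffuse}). We compute this rate for centered, well-conditioned Gaussian designs (Corollary~\ref{cor:gauss}). It can be polynomial, and even equal to the direct-observation rate, when $X^\top X$ is singular.

The numbers $w_j$ are a version of the weights of \citet{Lewis}, which are used for row sampling in least absolute deviation regression \citep{CP}. Equation~\eqref{eq:lewis} is a special case of the weights for general losses of \citet{JLLS}, with squared loss on the rows of $X/\sigma$ and absolute loss on the coordinates. The weights are relevant here because $g_0$ jumps at the ends of its support. That a jump speeds up estimation is classical \citep{IH}; see \citet{YN} for regression with uniform errors and \citet{DT} for box constraints in underdetermined systems. In our problem the density that jumps is itself the unknown, so the upper bound must exploit its edge without knowing its shape. The lower bound must rule out every estimator of $g_0$, including those that pool information without locating any coefficient.

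Section~\ref{sec:model} fixes the model, and Section~\ref{sec:pt} introduces the weights and the two posteriors we study. Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} outlines the main proof. Complete proofs are in the appendices.

\section{Observation model and problem setup}\label{sec:model}

We observe $\bY$ from \eqref{eq:prior}--\eqref{eq:lik}, with $\xi$ independent of $\bfbeta_0$. The matrix $X\in\RR^{m\times n}$ and the noise level $\sigma>0$ are known and otherwise arbitrary. After an affine change of variable, the known support of $G_0$ is $[0,1]$. Fix $\alpha\in(0,1]$, $L_0>0$ and $0<m_0<1<M_0$, and let $\calG$ be the set of densities on $[0,1]$ such that
\[
m_0\le g(x)\le M_0,\qquad |g(x)-g(y)|\le L_0|x-y|^\alpha,\qquad x,y\in[0,1].
\]
We assume that $G_0$ has a density $g_0\in\calG$, and write $\PP_{g_0}$ and $\EE_{g_0}$ for the resulting law of $(\bfbeta_0,\bY)$ and its expectation. The minimax risk of the design is
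\[
\calR(X):=\inf_{\widehat g}\ \sup_{g_0\in\calG}\ \EE_{g_0}\|\widehat g(\bY)-g_0\|_\infty .
\]
Throughout,
\[
A:=\sigma^{-2}X^\top X,\qquad h_n:=n^{-1/(2\alpha+1)},\qquad \ell:=\log n,\qquad \Lambda:=\ell^{2+1/\alpha}.
\]
Positive constants $C,c$ may change between lines and depend only on $(\alpha,L_0,m_0,M_0)$. All statements hold for $n$ larger than such a constant. In particular, the bounds are uniform in $m$, $X$ and $\sigma$.

\section{Lewis weights and two P\'olya tree posteriors}\label{sec:pt}

\subsection{The Lewis weights of a design}

For $v\in(0,\infty)^n$ put $\Sigma(v):=(A+\diag(v)^{-1})^{-1}$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:weights}
Equation~\eqref{eq:lewis} has a unique solution $w\in(0,\infty)^n$, and
$w_j\le\min\{1,\lambda_{\min}(A)^{-1/2}\}$. Let $K\ge1$. If $\Sigma(v)_{jj}\le Kv_j^2$ for all $j$, then $w\le Kv$. If $\Sigma(v)_{jj}\ge v_j^2/K$ for all $j$, then $w\ge v/K$.
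\end{lemma}

We call $w_1,\dots,w_n$ the \emph{Lewis weights} of the design, and write $W:=\diag(w)$ and $\Sigma:=\Sigma(w)$. Define
\begin{gather*}
N(t):=\#\{j:w_j\le t\},\qquad h_*:=\min\{t>0:N(t)\,t^{2\alpha+1}\ge1\},\\
\theta:=\frac1n\sum_{j=1}^n\min\Big\{1,\frac{h_n}{w_j}\Big\}.
\end{gather*}
Both $h_*$ and $\theta$ lie in $[h_n,1]$.

The intuition for \eqref{eq:lewis} is as follows. A coefficient that is known to within $w_j$ lies within $w_j$ of an endpoint with probability of order $w_j$. In that case the support constraint supplies precision $w_j^{-2}$. On average, therefore, the prior precision is $1/w_j$, whereas ridge regression credits the prior with constant precision. For example, suppose that $X$ centers the coefficients within groups of size $q$, and let $\sigma\to0$. Then $w_j\to1/q$, the accuracy with which the group minimum reveals the missing shift. The group mean gives only $q^{-1/2}$.

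\subsection{The hierarchical posterior}

Let $\Pi_L$ be the P\'olya tree prior truncated at depth $L$. Each dyadic interval of level less than $L$ passes an independent $\mathrm{Beta}(1,1)$ fraction of its mass to its left half, and $g$ is constant on the $2^L$ terminal cells $I_k$. Given a sample from $g$, the fractions are independent $\mathrm{Beta}(1+a,1+b)$ variables, where $a$ and $b$ count the sample points in the two halves.

Let $\Pi_L^+$ be $\Pi_L$ conditioned on $\{g\ge m_0/2\}$. In the \emph{working model}, $g\sim\Pi_L^+$, the $\beta_j$ are i.i.d.\ from $g$, and $\bY=X\bfbeta+\sigma\xi$. We write $\Pi_L^+(\cdot\mid\bY)$ for the posterior of $(g,\bfbeta)$ and $\widehat\bfbeta$ for the posterior mean of $\bfbeta$. Apart from the conditioning, this is the model of \citet{SW}.

\subsection{The two-stage posterior}\label{sec:two}

The second procedure estimates some of the coefficients and passes the estimates to the conjugate update. It uses a short list of estimators, one of which is accurate.

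\begin{proposition}[A list of coefficient estimators]\label{prop:list}
For every design, the set $\{j:w_j\le1/\Lambda\}$ can be split into two parts $S_1,S_2$ with the following property. For each $S\in\{S_1,S_2\}$ there is a list $\calD_S$ of at most $\exp(C\ell^4)$ measurable maps $T:\RR^m\to\RR^n$ such that:
\begin{enumerate}
\item[(i)] for every $T\in\calD_S$, the error $T(X\bfbeta+\sigma\xi)-\bfbeta$ is a function of $\xi$ and $(\beta_j)_{j\notin S}$ only;
\item[(ii)] for every $g_0\in\calG$, some $T\in\calD_S$ satisfies
\[
\PP_{g_0}\big(|T_j(\bY)-\beta_{0j}|\le\Lambda w_j\ \text{ for all } j\big)\ge1-n^{-2}.
\]
\end{enumerate}
\end{proposition}

Let $h=2^{-L}$ be the power of two with $2\Lambda h_*\le h<4\Lambda h_*$. If $h$ exceeds a sufficiently small constant $c_1\le1/4$, we report the point mass at the uniform density. Otherwise, choose $S\in\{S_1,S_2\}$ so that $J:=\{j\in S:w_j\le h_*\}$ has at least $N(h_*)/2$ elements, and proceed as follows.
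\begin{enumerate}
\item Take the first $T\in\calD_S$ for which $T_j(\bY)\in[-h/2,1+h/2]$ for all $j\in J$. If there is none, take the first element of the list.
\item Form $Z_j:=(T_j(\bY)-h)/(1-2h)$ for $j\in J$, discard the values outside $[0,1]$, and update $\Pi_L$ as if the remaining values were a sample from $g$.
\end{enumerate}
We denote the result by $\widetilde\Pi(\cdot\mid\bY)$.

\section{Main results}\label{sec:main}

\subsection{Arbitrary designs}

We begin with an upper bound that places no condition on $X$.

\begin{theorem}[Posterior contraction]\label{thm:upper}
Under the model of Section~\ref{sec:model}, for every design,
\[
\sup_{g_0\in\calG}\EE_{g_0}\Big[\widetilde\Pi\big(\|g-g_0\|_\infty>C\ell^3h_*^\alpha\mid\bY\big)\Big]\le\frac Cn,
\qquad\text{and}\qquad
\calR(X)\le C\ell^3h_*^\alpha .
\]
\end{theorem}

Our main theorem shows that the cost of not observing the coefficients lies between two powers of $1/\theta$.

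\begin{theorem}[The cost of deconvolution]\label{thm:main}
Under the model of Section~\ref{sec:model}, for every design,
\begin{equation}\label{eq:main}
\frac{c}{\ell}\,\theta^{-\alpha/(2\alpha+2)}\ \le\ \frac{\calR(X)}{n^{-\alpha/(2\alpha+1)}}\ \le\ C\ell^3\,\theta^{-\alpha}.
\end{equation}
Consequently, for any sequence of designs and noise levels, the following are equivalent:
\begin{enumerate}
\item[(a)] for some $b>0$ and all large $n$, \ $\calR(X)\le(\log n)^b\,n^{-\alpha/(2\alpha+1)}$;
\item[(b)] for some $b>0$ and all large $n$, at least $n/(\log n)^b$ of the Lewis weights are at most $(\log n)^b\,n^{-1/(2\alpha+1)}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:weights}, condition (b) holds if $\lambda_{\min}(X^\top X)/\sigma^2\ge h_n^{-2}$. It can also hold when $\lambda_{\min}(X^\top X)=0$, as in the group-centering example with $q\ge1/h_n$ and small $\sigma$.

\subsection{The minimax rate under restricted invertibility}

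Let $\kappa\ge1$, and let $J$ be a random set that contains each $j$ independently with probability $w_j/\kappa$. We call the design \emph{$\kappa$-diffuse} if
\begin{equation}\label{eq:diffuse}
\PP\big(\Sigma_{JJ}\succeq\kappa^{-1}W_{JJ}^2\big)\ge\tfrac12 ,
\end{equation}
where the inequality is taken to hold when $J$ is empty. Since $W^2$ is the diagonal of $\Sigma$, this asks that a sparse random principal submatrix of the correlation matrix of $\Sigma$ be well invertible, in the spirit of \citet{BT}.

\begin{theorem}[Minimax rate]\label{thm:diffuse}
Under the model of Section~\ref{sec:model}, every $\kappa$-diffuse design satisfies
\[
c\,\kappa^{-3/2}\ell^{-2}\,h_*^\alpha\ \le\ \calR(X)\ \le\ C\ell^3\,h_*^\alpha .
\]
\end{theorem}

For instance, suppose that $K^{-1}\diag(A)\preceq A\preceq K\diag(A)$, with arbitrary column norms. Then $\Sigma$ is within a factor $K$ of a diagonal matrix, so $\Sigma\succeq K^{-2}W^2$ and the design is $K^2$-diffuse. Singular examples appear in Section~\ref{sec:random}.

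\subsection{Contraction of the hierarchical posterior}

The fully Bayesian procedure benefits from small Lewis weights without being given the list of Proposition~\ref{prop:list}.

\begin{theorem}[Hierarchical posterior]\label{thm:hier}
Assume the model of Section~\ref{sec:model}, with any design. Let $h=2^{-L}\in[1/n,1]$ and $\Delta:=nh^{2\alpha}+\ell/h$. For every $g_0\in\calG$:
\begin{enumerate}
\item[(a)] $\EE_{g_0}\|\widehat\bfbeta-\bfbeta_0\|_2^2\le8\Lambda^2\sum_jw_j^2+C\Delta$.
\item[(b)] If $\varepsilon^2:=\Delta/N(h/(8\Lambda))$ is at most $ch$, for a sufficiently small $c$, then
\[
\EE_{g_0}\big[\Pi_L^+(\|g-g_0\|_1>C\varepsilon\mid\bY)\big]\le C/n .
\]
\end{enumerate}
\end{theorem}

Suppose that $\alpha>1/2$ and that condition (b) of Theorem~\ref{thm:main} holds. Take $h$ between $8\Lambda\ell^bh_n$ and twice that value. Then $\varepsilon^2\le2\ell^bh^{2\alpha}=o(h)$, so the hierarchical posterior contracts in $L^1$ at the rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms.

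\subsection{Random designs}\label{sec:random}

With the convention $\sigma/0=\infty$, set
\[
\omega:=\min\left\{1,\ \frac{\sigma}{\sqrt{(m-n)_+}},\ \max\Big\{\Big(\frac{\sigma^2}{n}\Big)^{1/3},\,1-\frac mn\Big\}\right\}.
\]

\begin{corollary}[Gaussian random designs]\label{cor:gauss}
Let $X$ be independent of $(\bfbeta_0,\xi)$, with i.i.d.\ rows $\calN(0,\Omega)$, where $K^{-1}I\preceq\Omega\preceq KI$ for a fixed $K$. Let $m\ge1$ and $\sigma>0$ depend on $n$ in any way. With probability tending to one as $n\to\infty$, we have $\max_jw_j\le C(h_n\vee\omega)$ and
\[
c\,\ell^{-2}(h_n\vee\omega)^\alpha\ \le\ \calR(X)\ \le\ C\ell^3(h_n\vee\omega)^\alpha .
\]
Here the constants may also depend on $K$.
\end{corollary}

For $\alpha=1$ and $\sigma=1$ the minimax rate is therefore, up to logarithms,
\[
\max\{n^{-1/3},\ 1-m/n\}.
\]
The direct-observation rate is retained down to about $m=n-n^{2/3}$, and no further. The condition of \citet{SW} for that rate is $m\gtrsim n^2/\log^2n$.

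In the same setting, Theorem~\ref{thm:hier}(a) with $h\asymp n^{-1/3}$ bounds the mean squared error per coefficient of $\widehat\bfbeta$ by $C\ell^6\max\{n^{-1/3},1-m/n\}^2$. An affine estimator $B\bY+b$ has error per coefficient at least $\mathrm{Var}(\beta_{01})\|BX-I\|_F^2/n\ge c(1-m/n)$. At $m=n-n^{2/3}$ these are of order $n^{-2/3}$, up to logarithms, and $n^{-1/3}$, respectively.

\begin{remark}[Scope]
Because of the logarithmic factors, our bounds do not resolve the regimes where the minimax rate is itself logarithmic. For designs that are not diffuse, we prove \eqref{eq:main} but no matching rate. The sup-norm rate is proved for the two-stage posterior, which uses the constants defining $\calG$ and searches a list of quasi-polynomial length. For the hierarchical posterior we prove only Theorem~\ref{thm:hier}.
\end{remark}

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

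\textbf{Step 1. Reading the error off the edge.}
Suppose that $\beta_j+e_j$ is available, where $|e_j|\le s$ and $e_j$ is independent of $\beta_j$. We construct a bounded function of $\beta_j+e_j$, constant away from the left endpoint, whose mean is almost exactly $e_j$ and whose variance is $O(s)$. Subtracting it replaces $e_j$ by a new error that is nearly centered and conditionally independent across $j$. We combine these corrected values with $\bY$ by least squares and repeat on fresh coordinates. This mimics the fixed-point iteration for \eqref{eq:lewis}, and reaches accuracy $\Lambda w_j$ in $O(\log\log n)$ rounds.

\medskip
\textbf{Step 2. Removing the dependence on $g_0$.}
The correction depends on $g_0$, but it is so smooth that $\exp(C\ell^4)$ candidates suffice. For every candidate, the error is independent of the held-out coefficients. A candidate with many large errors therefore pushes some estimate visibly outside $[0,1]$, and is rejected. The histogram of any surviving candidate is accurate.

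\medskip
\textbf{Step 3. A conditionally Gaussian model.}
For the lower bound, we approximate the uniform density by a mixture of Gaussians that become narrow near the endpoints, and reveal which component produced each coefficient. Inflating the variance of the components of width $h$ near the point $1/2$ perturbs the density there. The resulting Kullback--Leibler divergence is controlled by the diagonal of a random conditional covariance matrix.

\medskip
\textbf{Step 4. Comparison with the weights.}
We need a direction in which $\beta_j$ moves by about $w_j$, while $\bY$ and the coefficients from narrow components hardly move. We obtain it from the $j$th column of $\Sigma$ by projecting out the narrow components one at a time, leaving the relatively narrowest until last. This is a randomized Kaczmarz sweep \citep{SV}, and a Poisson process calculation bounds what it leaves behind.

\appendix

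\section{Proofs of Lemma~\ref{lem:weights} and Proposition~\ref{prop:list}}

\subsection{The weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We use the contraction argument of \citet{CP}. Let $F(v)_j:=\Sigma(v)_{jj}^{1/2}$. If $v\le tv'$ with $t\ge1$, then $\Sigma(v)\preceq t\Sigma(v')$, and so $F(v)\le\sqrt t\,F(v')$. Thus $F$ is a $\frac12$-contraction for the complete metric $\max_j|\log(v_j/v_j')|$, and it has a unique fixed point $w$. The bound on $w_j$ follows from $\Sigma\preceq W$ and $\Sigma^{-1}\succeq A$.

Suppose $F(v)\le\sqrt K\,v$, and let $t:=\max_jw_j/v_j$. If $t>1$, then $w=F(w)\le\sqrt{tK}\,v$, which gives $t\le K$. The last claim is proved in the same way with $v$ and $w$ exchanged.
\end{proof}

Let $u_j$ be the $j$th column of $\Sigma^{1/2}$ divided by $w_j$. By \eqref{eq:lewis} these are unit vectors, and
\begin{equation}\label{eq:iso}
\Sigma^{1/2}A\Sigma^{1/2}+\sum_jw_ju_ju_j^\top=I .
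\end{equation}
We will use the matrix Chernoff inequalities \citep[Theorem~1.1 and Remark~5.3]{Tropp}. If $B$ is a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, then
\begin{align}
\EE B\succeq\mu I\quad&\Longrightarrow\quad\PP(\lambda_{\min}(B)\le\mu/2)\le n\exp\{-\mu/(8b)\},\label{eq:ch1}\\
\EE B\preceq bI\quad&\Longrightarrow\quad\PP(\lambda_{\max}(B)\ge yb)\le n(\mathrm e/y)^y\quad(y\ge \mathrm e).\label{eq:ch2}
\end{align}

\subsection{Correcting an estimate at the edge}

Let $s_0:=c_0\ell^{-1/\alpha}$, with $c_0$ a sufficiently small constant.

\begin{lemma}\label{lem:edge}
For each $s\in[1/(4n),s_0]$ there is a set $\mathcal F_s$ of at most $\exp(C\ell^3)$ measurable maps $\rho:\RR\to\RR$ with the following property. For every $g\in\calG$ there is $\rho\in\mathcal F_s$ such that, for $\beta\sim g$ and every number $e\in[-s,s]$, the variable $\eta:=\rho(\beta+e)-\beta$ satisfies
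\[
|\eta|\le C,\qquad|\EE\eta|\le C/n,\qquad\EE\eta^2\le Cs .
\]
\end{lemma}

\begin{proof}
Let $q:=\lceil\log_2n\rceil$ and $k:=2q+1$. Put $\Psi_0(x):=\PP(1+U_1+\dots+U_k>x)$, with $U_i$ independent and uniform on $[0,1/k]$. Then $\Psi_0=1$ on $(-\infty,1]$ and $\Psi_0=0$ on $[2,\infty)$. The derivative of the density of $U_i$ is a signed measure of total variation $2k$. Hence $\Psi_0\in C^{2q}$ and $\|\Psi_0^{(p)}\|_\infty\le(2k)^p$ for $p\le2q$.

For $f\in C^1[-1,\infty)$ vanishing on $[2,\infty)$, define
\[
(\calK f)(x):=\int_0^3f'(x+y)\Big\{\frac{g(sy)}{g(0)}-1\Big\}\,dy,\qquad x\ge-1 .
\]
The function $\calK f$ also vanishes on $[2,\infty)$, and $\calK$ commutes with differentiation. For small $c_0$,
\[
\|\calK f\|_\infty\le3L_0m_0^{-1}(3s)^\alpha\|f'\|_\infty\le\|f'\|_\infty/(4k).
\]
Therefore $\|(\calK^i\Psi_0)^{(p)}\|_\infty\le2^{-i}(2k)^p$ whenever $i+p\le2q$. Set
\[
\Psi:=-\frac1{g(0)}\sum_{i=0}^{q-1}\calK^i\Psi_0,\qquad
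\nu(x):=\int_0^3\Psi(x+y)g(sy)\,dy .
\]
Then $\|\Psi^{(p)}\|_\infty\le C(2k)^p$ for $p\le q$. Since $\Psi(x+3)=0$ for $x\ge-1$,
\[
\nu'=g(0)(\calK\Psi-\Psi)=\Psi_0-\calK^q\Psi_0 .
\]
It follows that $|\nu(x)-\nu(0)-x|\le2^{-q}\le1/n$ for $|x|\le1$.

Take $\rho(t):=t-\Psi(t/s)+s\nu(0)$ for $t\ge-s$, so that $\eta=e+s\nu(0)-\Psi((\beta+e)/s)$. Because $\EE\Psi((\beta+e)/s)=s\nu(e/s)$, we have $|\EE\eta|\le1/n$. Also $|\eta|\le Cs+C\ind\{\beta\le3s\}$, which gives the other two bounds.

It remains to discretize $\rho$. Cut $[-1,2)$ into $12k$ intervals of length $1/(4k)$. On each, replace $\Psi$ by its Taylor polynomial of degree $q-1$, written in a variable rescaled to $[0,1]$. The coefficients are bounded by $C$, and the remainder by $C2^{-q}$. Round these coefficients and $\nu(0)$ to multiples of $1/(qn)$, and set the new function to zero outside $[-1,2)$. This changes $\eta$ by at most $C/n$, which preserves the three bounds. There are at most $(Cqn)^{12kq+1}\le\exp(C\ell^3)$ possible results.
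\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}

The construction uses a fresh block of coordinates in each round, as in the golfing scheme of \citet{Gross}.

\paragraph{The blocks.}
Let $R:=\lceil\log_2\log_2(4n)\rceil$ and $H:=\{j:w_j>1/\Lambda\}$. Assign each index with $1/(4n)<w_j\le1/\Lambda$ independently and uniformly to one of $2R$ blocks. For a block $F$, let $D_F$ be the diagonal matrix with entries $w_j^{-1}\ind\{j\in H\cup F\}$.

The indices with $w_j\le1/(4n)$ contribute a matrix of norm at most $1/4$ to \eqref{eq:iso}. Hence $\Sigma^{1/2}(A+D_F)\Sigma^{1/2}$ has mean at least $3I/(8R)$. Its random summands have norm at most $1/\Lambda\le\ell^{-3}$, and its deterministic part can be cut into pieces of at most that norm. By \eqref{eq:ch1} and a union bound, there is an assignment for which every block satisfies
\begin{equation}\label{eq:block}
A+D_F\succeq(6R)^{-1}\Sigma^{-1}.
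\end{equation}
Fix such an assignment. Let $S_1$ consist of the first $R$ blocks and the indices with $w_j\le1/(4n)$, and let $S_2$ consist of the other $R$ blocks. Given $S\in\{S_1,S_2\}$, let $F_1,\dots,F_R$ be the blocks of the other part. Write $D_r:=D_{F_r}$ and $G_r:=(A+D_r)^{-1}$.

\paragraph{The list.}
An element of $\calD_S$ is specified by a number $\bar\mu\in\{0,1/n,\dots,1\}$ and by one map $\rho_s\in\mathcal F_s$ for each power of two $s\in[1/(4n),s_0]$. There are at most $\exp(C\ell^4)$ choices. Put
\[
K_r:=\tfrac12\Lambda\,(4n)^{2^{-r}},\qquad\text{so that}\qquad K_r^2=\tfrac12\Lambda K_{r-1},\quad K_r\ge\tfrac12\Lambda,\quad K_R\le\Lambda .
\]
In round $r=1,\dots,R$, let $s_j$ be the smallest power of two that is at least $K_{r-1}w_j$. For $j\in F_r$ with $s_j\le s_0$, set $\widetilde\beta_j:=\rho_{s_j}(T_j^{(r-1)})$. For all other $j$, set $\widetilde\beta_j:=\bar\mu$. Define
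\[
T^{(r)}:=G_r\big(\sigma^{-2}X^\top\bY+D_r\widetilde\bfbeta\big),
\]
and let $T:=T^{(R)}$. In the first round $s_j>1$ for all $j\in F_1$, so no starting value is needed.

\paragraph{Proof of (i).}
With $\eta:=\widetilde\bfbeta-\bfbeta$, the error in round $r$ is
\begin{equation}\label{eq:err}
e^{(r)}:=T^{(r)}-\bfbeta=G_r\big(\sigma^{-1}X^\top\xi+D_r\eta\big).
\end{equation}
Only the $\eta_j$ with $j\in H\cup F_r$ enter, and each equals $\bar\mu-\beta_j$ or $\rho_{s_j}(\beta_j+e_j^{(r-1)})-\beta_j$. By induction, $e^{(r)}$ is a function of $\xi$ and the coefficients in $H\cup F_1\cup\dots\cup F_r$. This set is disjoint from $S$.

\paragraph{Proof of (ii).}
Choose $\bar\mu$ within $1/n$ of the mean of $g_0$, and choose each $\rho_s$ by Lemma~\ref{lem:edge}. Let $E_r$ be the event that $|e_j^{(r)}|\le K_rw_j$ for all $j$, and let $E_0$ be the whole space.

Fix $r$ and $j$. By \eqref{eq:block}, $(G_r)_{ii}\le6Rw_i^2$ for all $i$. The Gaussian term in the $j$th coordinate of \eqref{eq:err} has variance $(G_rAG_r)_{jj}\le6Rw_j^2$. For $i\in H\cup F_r$, the coefficient of $\eta_i$ is $a_i:=(G_r)_{ji}/w_i$, and
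\[
|a_i|\le6Rw_j,\qquad\sum_{i\in H\cup F_r}a_i^2w_i=(G_rD_rG_r)_{jj}\le6Rw_j^2 .
\]
The variables $(\eta_i)_{i\in H}$ are independent. The variables $(\eta_i)_{i\in F_r}$ are independent conditionally on $\xi$ and the coefficients in $H\cup F_1\cup\dots\cup F_{r-1}$. The first family unconditionally, and the second conditionally on any outcome in $E_{r-1}$, satisfy
\[
|\eta_i|\le C,\qquad|\EE\eta_i|\le C/n,\qquad\EE\eta_i^2\le C\ell^{1/\alpha}K_{r-1}w_i .
\]
Indeed, this is Lemma~\ref{lem:edge} when $i\in F_r$ and $s_i\le s_0$. In the other cases $\EE\eta_i^2\le1$ and $2K_{r-1}w_i\ge s_0$.

Apply the Gaussian tail bound, and Bernstein's inequality to each of the two sums. On $E_{r-1}$, outside an event of probability at most $6n^{-4}$,
\[
|e_j^{(r)}|\le Cw_j\Big(R\ell+\sqrt{R\,\ell^{1+1/\alpha}K_{r-1}}\Big)\le K_rw_j .
\]
The last step uses $R=o(\ell)$ and $K_r^2=\frac12\ell^{2+1/\alpha}K_{r-1}$. Thus $\PP_{g_0}(E_R^c)\le6Rn^{-3}\le n^{-2}$. \qed

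\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:hier}}

Both proofs use the following observation. Let $\beta_j$, $j\in J$, be i.i.d.\ from a density $g\ge m_0/2$ on $[0,1]$ and independent of a vector $e$. For $r_j\ge0$ put $q_j:=\min\{(|e_j|-r_j)_+,1\}$. The values of $\beta_j\in[0,1]$ for which $\beta_j+e_j\notin[-r_j,1+r_j]$ form an interval of length $q_j$. Hence
\begin{equation}\label{eq:cert}
\PP\big(\beta_j+e_j\in[-r_j,1+r_j]\text{ for all }j\in J\mid e\big)\le\exp\Big(-\frac{m_0}2\sum_{j\in J}q_j\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Use the notation of Section~\ref{sec:two}. We have $h^\alpha\le4\ell^3h_*^\alpha$, so it suffices to obtain accuracy $Ch^\alpha$. This is trivial if $h>c_1$, so assume $h\le c_1$. With $N:=|J|$,
\begin{equation}\label{eq:Nh}
Nh^{2\alpha+1}\ge\tfrac12(2\Lambda)^{2\alpha+1}\ge\ell^4 .
\end{equation}

\paragraph{The selected estimator.}
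For $T\in\calD_S$, the error $e:=T(\bY)-\bfbeta_0$ is independent of $(\beta_{0j})_{j\in J}$ by Proposition~\ref{prop:list}(i). Apply \eqref{eq:cert} with $r_j=h/2$ and take a union bound over the list. With probability at least $1-1/n$, every $T$ that passes the test in the first stage has
\begin{equation}\label{eq:few}
\#\{j\in J:|e_j|>h\}\le C\ell^4/h .
\end{equation}
Since $\Lambda h_*\le h/2$, Proposition~\ref{prop:list}(ii) shows that some $T$ passes with probability at least $1-n^{-2}$.

\paragraph{The cell counts.}
For a fixed $T\in\calD_S$, let $n_k:=\#\{j\in J:Z_j\in I_k\}$. Given $e$, the $Z_j$ are independent and $\PP(Z_j\in I_k\mid e)\le M_0h$. If $|e_j|\le h$, then for $y\in[0,1]$ the point $h+(1-2h)y-e_j$ lies in $[0,1]$ and within $2h$ of $y$. Hence, for any $x\in I_k$,
\[
\PP(Z_j\in I_k\mid e)=(1-2h)\int_{I_k}g_0\big(h+(1-2h)y-e_j\big)\,dy=h\{g_0(x)+O(h^\alpha)\}.
\]
By Bernstein's inequality, with probability at least $1-1/n$,
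\[
|n_k-\EE(n_k\mid e)|\le C\big(\sqrt{Nh\ell^4}+\ell^4\big)
\]
for all $T\in\calD_S$ and all $2^L\le n$ cells. Combining this with \eqref{eq:Nh} and \eqref{eq:few}, the selected $T$ satisfies
\begin{equation}\label{eq:counts}
\max_k\,\sup_{x\in I_k}\Big|\frac{n_k}{Nh}-g_0(x)\Big|\le Ch^\alpha
\end{equation}
with probability at least $1-3/n$. The histogram with heights $\min\{n_k/(Nh),M_0\}$ therefore has risk at most $Ch^\alpha$. This proves the bound on $\calR(X)$.

\paragraph{The posterior.}
This step follows \citet{Castillo}. If $c_1$ is small, \eqref{eq:counts} implies that the child counts $a,b$ of every node of level $l$ are of order $N2^{-l}$. A variable $V\sim\mathrm{Beta}(1+a,1+b)$ satisfies
\[
\PP(|V-\EE V|>x)\le2\exp\{-2(a+b+3)x^2\}
\]
\citep{MA}, and $|\EE V-a/(a+b)|\le1/(a+b)$. So, with posterior probability at least $1-1/n$, at every node both $V$ and $1-V$ equal their empirical counterparts up to a factor $1+O(\sqrt{\ell2^l/N})$.

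Along any path from the root these relative errors sum to $O(\sqrt{\ell/(Nh)})=O(h^\alpha)$. The posterior draw thus gives $I_k$ the mass $(1+O(h^\alpha))\,n_k/\sum_in_i$. By \eqref{eq:counts}, $\sum_in_i=N(1+O(h^\alpha))$, and therefore $\|g-g_0\|_\infty\le Ch^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:hier}}

Let $\mathsf Pf$ denote the function on $[0,1]$ obtained by averaging $f$ over each cell $I_k$. Functions on $[0,1]$ are extended by zero. Note that $\Delta\ge\ell$.

\paragraph{Change of measure.}
We combine the change of measure of \citet[Appendix~C]{SW} with a prior mass bound of the kind used by \citet{GGV}. Let $\bar\PP$ be the law of $(g,\bfbeta,\bY)$ in the working model. We claim that every event $E$ defined in terms of $(g,\bfbeta,\bY)$ satisfies
\begin{equation}\label{eq:com}
\EE_{g_0}\big[\Pi_L^+(E\mid\bY)\big]\le\exp(C\Delta)\,\bar\PP(E)^{1/2}.
\end{equation}
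Let $p_g$ be the density of $\bY$ under $g$, and let $\bar p$ be its density under $\bar\PP$. By the Cauchy--Schwarz inequality, it suffices to show that $\int p_{g_0}^2/\bar p\le\exp(C\Delta)$.

The split fractions of $\mathsf Pg_0$ lie in $[c,1-c]$. Let $\mathcal B$ be the event that all splits of $g$ are within $n^{-2}$ of them. On $\mathcal B$ we have $|g/\mathsf Pg_0-1|\le CL/n^2$. So $g\ge m_0/2$, $\|g-g_0\|_\infty\le Ch^\alpha$, and $\int g_0^2/g\le1+Ch^{2\alpha}$. Also $\Pi_L^+(\mathcal B)\ge\Pi_L(\mathcal B)\ge n^{-2/h}$. Jensen's inequality and the data processing inequality for the $\chi^2$ divergence give
\[
\int\frac{p_{g_0}^2}{\bar p}\le\frac1{\Pi_L^+(\mathcal B)}\sup_{g\in\mathcal B}\int\frac{p_{g_0}^2}{p_g}\le n^{2/h}(1+Ch^{2\alpha})^n\le\exp(C\Delta).
\]

\paragraph{Proof of (a).}
Fix $S\in\{S_1,S_2\}$, and let $T\in\calD_S$ be the map that Proposition~\ref{prop:list}(ii) provides for $g_0$. Put $r_j:=\Lambda w_j$ and $e:=T(\bY)-\bfbeta$, and define $q_j$ as in \eqref{eq:cert}. Let $\mathcal A$ be the event that $T_j(\bY)\in[-r_j,1+r_j]$ for all $j\in S$.

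Under $\bar\PP$ and given $g$, the vector $e$ is independent of $(\beta_j)_{j\in S}$. By \eqref{eq:cert},
\[
\bar\PP\Big(\mathcal A,\ \sum_{j\in S}q_j>M\Delta\Big)\le\exp(-m_0M\Delta/2).
\]
For a large constant $M$, \eqref{eq:com} bounds the expected posterior probability of this event by $n^{-2}$. With $\PP_{g_0}$-probability at least $1-n^{-2}$ we have $|T_j(\bY)-\beta_{0j}|\le r_j$ for all $j$, and then $\mathcal A$ holds. On $\mathcal A$, $|e_j|\le1+r_j$, so $|e_j|\le r_j+q_j$ for $j\in S$. Thus, outside an event of expected posterior probability at most $2n^{-2}$,
\begin{equation}\label{eq:good}
|T_j(\bY)-\beta_{0j}|\le r_j\ \text{ and }\ |e_j|\le r_j+q_j\quad(j\in S),\qquad\sum_{j\in S}q_j\le M\Delta .
\end{equation}
In that case $(\beta_j-\beta_{0j})^2\le8r_j^2+2q_j$ for $j\in S$. For $j\notin S_1\cup S_2$ we have $(\beta_j-\beta_{0j})^2\le1\le r_j^2$, and always $\|\bfbeta-\bfbeta_0\|_2^2\le n$. Summing over $j$ and applying Jensen's inequality proves (a).

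\paragraph{Proof of (b).}
Choose $S$ so that $J:=\{j\in S:w_j\le h/(8\Lambda)\}$ has size $N\ge N(h/(8\Lambda))/2$. Then $\Delta/N\le2\varepsilon^2$, and $h^\alpha\le\varepsilon$. Let $\widehat f$ be the step function on $[0,1]$ with heights $\#\{j\in J:T_j(\bY)\in I_k\}/(Nh)$. For a function $f$, write $f_e:=N^{-1}\sum_{j\in J}f(\cdot-e_j)$.

Under $\bar\PP$ and given $(g,e)$, the $T_j$, $j\in J$, are independent, and $\widehat f$ has mean $\mathsf P(g_e)$. The mean of $\|\widehat f-\mathsf P(g_e)\|_1$ is at most $(Nh)^{-1/2}\le2\varepsilon$. The bounded differences inequality gives
\[
\bar\PP\big(\|\widehat f-\mathsf P(g_e)\|_1>(2+M)\varepsilon\big)\le\exp(-NM^2\varepsilon^2/2)\le\exp(-M^2\Delta/4).
\]
The same bound holds under $\PP_{g_0}$, with $g_0$ and $e^0:=T(\bY)-\bfbeta_0$ in place of $g$ and $e$. Take $M$ large and use \eqref{eq:com}. Outside an event of expected posterior probability at most $C/n$, \eqref{eq:good} holds and
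\[
\|\mathsf P(g_e)-\mathsf P((g_0)_{e^0})\|_1\le C\varepsilon .
\]
By \eqref{eq:good}, the averages of $|e_j|$ and of $|e_j^0|$ over $J$ are at most $h/8+2M\varepsilon^2$. This is at most $h/4$ when $c$ is small.

Let $f:=g-\mathsf Pg_0$. We have $\|g_0-\mathsf Pg_0\|_1\le Ch^\alpha$ and $\|g_0(\cdot-x)-g_0\|_1\le C|x|^\alpha$ for all $x$. By Jensen's inequality, $(\mathsf Pg_0)_e$ and $(g_0)_{e^0}$ are both within $Ch^\alpha$ of $g_0$ in $L^1$. Hence $\|\mathsf P(f_e)\|_1\le C\varepsilon$. The step function $f$ has total variation at most $2\|f\|_1/h$ on $\RR$, so $\|f_e-f\|_1\le\|f\|_1/2$. Since $\mathsf Pf=f$, we conclude that $\|f\|_1\le2\|\mathsf P(f_e)\|_1\le C\varepsilon$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:diffuse}}

Both lower bounds compare the uniform density with a second density $g_1\in\calG$. If $P_0$ and $P_1$ are the two laws of $\bY$, Le Cam's two-point bound is
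\begin{equation}\label{eq:lecam}
\calR(X)\ge\tfrac12\|g_1-1\|_\infty\{1-\TV(P_0,P_1)\}.
\end{equation}
We write $\varphi_s$ for the $\calN(0,s^2)$ density and $\Phi$ for the standard normal distribution function, and set $\lambda:=\sqrt{18\ell}$ and $\gamma:=24\lambda$.

\subsection{The uniform law as a Gaussian mixture}

\begin{lemma}\label{lem:mix}
For every bounded interval $I$ there is a random pair $(\mu,\varsigma)\in\RR\times(0,\infty)$, called a label, such that:
\begin{enumerate}
\item[(i)] the mixture $\EE\,\calN(\mu,\varsigma^2)$ is within $Cn^{-3}$ of the uniform law on $I$ in total variation;
\item[(ii)] $\PP(\varsigma\le t)\le8\lambda t/|I|$ for all $t>0$;
\item[(iii)] $\PP(\mu\in B,\ \varsigma=|I|/(4\lambda))\ge|B|/(2|I|)$ for every Borel subset $B$ of the middle half of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $I=[0,1]$. For $k\ge2$ let $a_k:=2^{-k}$, $s_k:=a_k/\lambda$ and $F_k(x):=\Phi((x-a_k)/s_k)$. Since $F_k-\ind_{(0,\infty)}\to0$ in $L^1$, telescoping gives
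\[
\ind_{[0,1]}(x)=(\ind_{[1/4,3/4]}*\varphi_{s_2})(x)+\sum_{k\ge3}\big\{(F_k-F_{k-1})(x)+(F_k-F_{k-1})(1-x)\big\}
\]
in $L^1(\RR)$. Moreover $F_k-F_{k-1}=p_k*\varphi_{s_k}$, where
\[
p_k(x):=\ind\{x\ge a_k\}-\Phi\big((x-2a_k)/(\sqrt3s_k)\big).
\]
We have $\int p_k=a_k$. The negative part of $p_k$ has mass
\[
\sqrt3s_k\int_{-\infty}^{-\lambda/\sqrt3}\Phi\le a_k\exp(-\lambda^2/6)=a_kn^{-3}.
\]
Discard the negative parts and divide by the remaining mass, which lies in $[1,1+n^{-3}]$. This gives a Gaussian mixture satisfying (i) and (iii). The scale $s_k$ has probability at most $4a_k$, and summing over $a_k\le\lambda t$ gives (ii).
\end{proof}

\subsection{A bound on conditional precisions}

\begin{lemma}\label{lem:energy}
Let $\varsigma_1,\dots,\varsigma_n$ be independent and positive, with $\PP(\varsigma_i\le t)\le\gamma t$ for all $t>0$. Put
\[
\calE_j:=\min\Big\{v^\top Av+\sum_{i\ne j}v_i^2/\varsigma_i^2:\ v\in\RR^n,\ v_j=1\Big\}.
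\]
Then $\PP(\calE_j>y^2)\le C\ell/(w_jy)$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be a Poisson process of points $(i,t)\in\{1,\dots,n\}\times(0,\infty)$ with intensity $w_i\,dt$. Let $\tau_i$ be the smallest time carrying the index $i$. The variables $1-\exp(-w_i\tau_i)$ are independent and uniform. By quantile coupling we may therefore assume that $\varsigma_i\ge\min\{w_i\tau_i,1\}/(2\gamma)$.

For $\|x\|_2\le1$ put $v=\Sigma^{1/2}x$. Then $v_i=w_i\langle u_i,x\rangle$, and $v^\top Av+\|v\|_2^2\le v^\top\Sigma^{-1}v\le1$. Rescaling $v$ so that $v_j=1$ gives
\begin{equation}\label{eq:Q}
\calE_j\le\frac{4\gamma^2\{1+Q(x)\}}{w_j^2\langle u_j,x\rangle^2},\qquad
Q(x):=\sum_{(i,t)\in\mathcal P}\frac{\langle u_i,x\rangle^2}{t^2}.
\end{equation}

For $s<t$, let $O_{s,t}$ be the product of the projections $I-u_iu_i^\top$ over the points of $\mathcal P$ with times in $(s,t)$, where larger times act first. Let $B:=\sum_iw_iu_iu_i^\top$, so that $B\preceq I$ by \eqref{eq:iso}. The matrix $O_{0,t}$ is a product of i.i.d.\ factors with mean $I-B/\sum_iw_i$, and their number is Poisson with mean $t\sum_iw_i$. Hence $\EE O_{0,t}=\exp(-tB)$. Since $O_{0,t}$ is a contraction, every fixed vector $z$ satisfies
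\begin{equation}\label{eq:kac}
\EE\|(O_{0,t}-I)z\|_2^2\le2\,\EE\langle z,(I-O_{0,t})z\rangle\le2t\|z\|_2^2 .
\end{equation}

Fix $\delta\in(0,1)$ and take $x:=O_{0,\delta}u_j$. By \eqref{eq:kac} and Markov's inequality, $\langle u_j,x\rangle\ge1/2$ with probability at least $1-2\delta$. We split $Q(x)$ according to the time $t$.

With probability at least $1-\delta$ there are no points with $t\le\delta/n$. The points with $t\ge\delta$ are independent of $x$, so their expected contribution is at most $\int_\delta^\infty t^{-2}dt=1/\delta$.

For the remaining points we use the Mecke formula \citep[Theorem~4.1]{LP}. It expresses the expected sum as the integral, against the intensity, of the expected summand after the point $(i,t)$ is added to $\mathcal P$. With that point added, $x$ becomes $O_{0,t}(z-\langle u_i,z\rangle u_i)$. Here $z:=O_{t,\delta}u_j$ has norm at most one, is independent of $O_{0,t}$, and does not depend on $i$. The inner product of this vector with $u_i$ is
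\[
\langle u_i,(O_{0,t}-I)z\rangle-\langle u_i,z\rangle\,\langle u_i,(O_{0,t}-I)u_i\rangle .
\]
Square this, multiply by $w_i$, sum over $i$ and take expectations. By $B\preceq I$ and \eqref{eq:kac}, the result is at most $2(2t)+2(2t)=8t$. The expected contribution of these points is thus at most $\int_{\delta/n}^\delta8t^{-1}dt=8\ell$.

By Markov's inequality, with probability at least $1-4\delta$ we have both $\langle u_j,x\rangle\ge1/2$ and $Q(x)\le(\delta^{-1}+8\ell)/\delta$. On this event \eqref{eq:Q} gives $\calE_j\le(C\ell/(\delta w_j))^2$. Take $\delta=C\ell/(w_jy)$; the claim is trivial if this number is at least one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.}
For every $t>0$ we have $\theta\le N(t)/n+h_n/t$. Hence
\begin{equation}\label{eq:thetaN}
N(2h_n/\theta)\ge n\theta/2 .
\end{equation}
It follows that $t=2h_n/\theta$ satisfies $N(t)t^{2\alpha+1}\ge1$. So $h_*\le2h_n/\theta$, and Theorem~\ref{thm:upper} applies.

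\paragraph{Two hypotheses.}
Let $K:=\theta^{-1/(2\alpha+2)}\ge1$ and $h:=Kh_n/\ell$. Since $\theta\ge h_n$, we have $h\le n^{-1/4}$. Also
\begin{equation}\label{eq:budget}
h^{2\alpha+1}\sum_j\min\{1,\ell h/w_j\}\le\frac{K^{2\alpha+1}}n\cdot Kn\theta=1 .
\end{equation}
Cut $[0,1]$ into three intervals, the middle one centered at $1/2$ and of length $4\lambda h$. Independently for each $j$, choose an interval with probability equal to its length, and draw a label $(\mu_j,\varsigma_j)$ for it by Lemma~\ref{lem:mix}. Then $\PP(\varsigma_j\le t)\le\gamma t$. By part (iii) of that lemma, we can add a mark to the label with probability $h$, in such a way that a marked label has $\varsigma_j=h$ and $\mu_j$ uniform on $[1/2-h,1/2+h]$.

Let $\epsilon:=c_2h^\alpha$, with $c_2$ small. Under the law $P_0'$, the coefficients are independent $\calN(\mu_j,\varsigma_j^2)$ variables given the labels. Under $P_1'$, the variances of the marked coefficients are multiplied by $1+\epsilon$. The marginal density of a coefficient then changes by
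\[
f(x):=\tfrac12\big(\ind_{[-1,1]}*(\varphi_{\sqrt{1+\epsilon}}-\varphi_1)\big)\big((x-\tfrac12)/h\big).
\]
We have $\int f=0$. Differentiating in the variance shows that
\[
\|f\|_\infty\le C\epsilon,\qquad\|f'\|_\infty\le C\epsilon/h,\qquad|f(\tfrac12)|\ge c\epsilon,\qquad\int_{\RR\setminus[0,1]}|f|\le\epsilon n^{-3}.
\]
For small $c_2$, the function $g_1:=1+f-\int_0^1f$ on $[0,1]$ therefore lies in $\calG$, and $\|g_1-1\|_\infty\ge c\epsilon$. By Lemma~\ref{lem:mix}(i), the law of $\bY$ under $P_i'$ is within $Cn^{-2}$ of $P_i$ in total variation, for $i=0,1$.

\paragraph{The divergence.}
Condition on the labels. Let $\calM$ be the marked set and $D:=\diag(\varsigma_j^{-2})$. Under the two hypotheses $\bY$ is Gaussian with the same mean, and with covariances
\[
V:=\sigma^2I+XD^{-1}X^\top\qquad\text{and}\qquad V+\epsilon h^2X_\calM X_\calM^\top .
\]
By the Woodbury identity, the matrix
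\[
\Xi:=D^{-1/2}X^\top V^{-1}XD^{-1/2}=I-D^{1/2}(A+D)^{-1}D^{1/2}
\]
satisfies $0\preceq\Xi\preceq I$. If $\nu_i$ are the eigenvalues of $\Xi_{\calM\calM}$, the conditional Kullback--Leibler divergence of $P_1'$ from $P_0'$ is
\[
\frac12\sum_i\{\epsilon\nu_i-\log(1+\epsilon\nu_i)\}\le\frac{\epsilon^2}4\sum_i\nu_i^2\le\frac{\epsilon^2}4\sum_{j\in\calM}\Xi_{jj}.
\]
For $j\in\calM$ we have $[(A+D)^{-1}]_{jj}=(\calE_j+h^{-2})^{-1}$, so $\Xi_{jj}\le\min\{1,h^2\calE_j\}$. The variable $\calE_j$ does not depend on the label of $j$. By Lemma~\ref{lem:energy},
\[
\EE\min\{1,h^2\calE_j\}=\int_0^12y\,\PP(\calE_j>y^2/h^2)\,dy\le C\min\{1,\ell h/w_j\}.
\]
The expected divergence is thus at most $C\epsilon^2h\sum_j\min\{1,\ell h/w_j\}$, which is at most $Cc_2^2$ by \eqref{eq:budget}. The labels have the same law under both hypotheses, so Pinsker's inequality gives $\TV(P_0,P_1)\le1/2$ for small $c_2$. Now \eqref{eq:lecam} yields $\calR(X)\ge ch^\alpha\ge c\ell^{-1}K^\alpha h_n^\alpha$. This proves \eqref{eq:main}.

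\paragraph{The equivalence.}
By \eqref{eq:main}, statement (a) holds if and only if $1/\theta$ is bounded by a power of $\ell$. That bound implies (b) by \eqref{eq:thetaN}. Conversely, (b) gives $\theta\ge\ell^{-2b}$. \qed

\subsection{Proof of Theorem~\ref{thm:diffuse}}

Only the lower bound remains. We reduce to a sequence model by splitting the noise, as in \citet{FGSW}, and then match moments, as in \citet{WY}.

\paragraph{Two hypotheses.}
Let $t:=h_*/2$, so that $N(t)t^{2\alpha+1}<1$. With small constants $c_2,c_3$, put
\[
s:=\frac{c_3t}{\kappa^{3/2}\ell},\qquad k:=\lceil2\log_2n\rceil,\qquad h:=\frac s{k+1},\qquad\epsilon:=c_2h^\alpha .
\]
Let $I_0=[x_0,x_0+s]$ be centered at $1/2$, let $\phi(x):=(1-|2x-1|)_+$, and define
\[
f(x):=\epsilon\binom k{\lfloor k/2\rfloor}^{-1}\sum_{i=0}^k(-1)^i\binom ki\,\phi\Big(\frac{x-x_0}h-i\Big).
\]
This function is supported on $I_0$, has sup-norm $\epsilon$, and is $(2\epsilon/h)$-Lipschitz. Being a $k$th finite difference, it is orthogonal to all polynomials of degree less than $k$. So $g_1:=1+f\in\calG$.

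Let $P_*$ be the law of $\bY$ when the coefficients with $w_j\le t$ are uniform and the others have density $g_1$. The Kullback--Leibler divergence of $P_1$ from $P_*$ is at most $N(t)\int f^2\le c_2^2$. Hence $\TV(P_1,P_*)\le c_2$, and it remains to compare $P_*$ with $P_0$.

\paragraph{Labels.}
Call $j$ marked if $w_j>t$ and $\beta_j\in I_0$. The marked set $\calM$ has the same law under $P_0$ and $P_*$. Under both, an unmarked coefficient is uniform on $[0,1]$ if $w_j\le t$, and uniform on $[0,1]\setminus I_0$ otherwise. Replace these uniform laws, interval by interval, with the mixtures of Lemma~\ref{lem:mix}. This costs $Cn^{-2}$ in total variation, and $\PP(j\notin\calM,\ \varsigma_j\le y)\le\gamma y$ for all $y>0$. Define
\[
J:=\calM\cup\{j\notin\calM:\varsigma_j\le w_j/(2\gamma\kappa)\},\qquad D:=\diag\big(\varsigma_j^{-2}\ind\{j\notin J\}\big).
\]
Since $s\le t/(2\kappa)$, each $j$ belongs to $J$ independently with probability at most $w_j/\kappa$. The inequality in \eqref{eq:diffuse} is inherited by subsets, so it holds for this $J$ with probability at least $1/2$.

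Next, $w_j^2D_{jj}\le4\gamma^2\kappa^2$, and
\[
\EE D_{jj}\le\int_{w_j/(2\gamma\kappa)}^\infty2y^{-3}\,\gamma y\,dy=\frac{4\gamma^2\kappa}{w_j}.
\]
By \eqref{eq:iso}, we may apply \eqref{eq:ch2} to $\Sigma^{1/2}D\Sigma^{1/2}=\sum_jw_j^2D_{jj}u_ju_j^\top$, with $b=4\gamma^2\kappa^2$ and $y=\ell$. With probability at least $1-1/n$, this gives $A+D\preceq C\kappa^2\ell^2\,\Sigma^{-1}$.

\paragraph{Reduction to a sequence model.}
Condition on $\calM$ and the labels, and suppose that both matrix inequalities hold. Up to a known shift, $\bY$ is the sum of $X_J\bfbeta_J$ and an independent centered Gaussian vector with covariance $V:=\sigma^2I+\sum_{j\notin J}\varsigma_j^2X_jX_j^\top$. For $z\in\RR^J$,
\begin{align*}
z^\top X_J^\top V^{-1}X_Jz&=\min_{v:\,v_J=z}v^\top(A+D)v\\
&\le C\kappa^2\ell^2\,z^\top(\Sigma_{JJ})^{-1}z\le C\kappa^3\ell^2\sum_{j\in J}\frac{z_j^2}{w_j^2}.
\end{align*}
If $z$ is supported on $\calM$ and $c_3$ is small, the right side is at most $\|z\|_2^2/s^2$. Therefore $s^2X_\calM X_\calM^\top\preceq V$.

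It follows that $\bY$ can be generated from $\bfbeta_\calM+s\zeta$, with $\zeta$ standard Gaussian, by multiplying by $X_\calM$ and adding an independent vector whose law is the same under both hypotheses. The two densities of a marked coefficient differ by $f/s$. Expand $\varphi_s(\cdot-x)$ around $x=1/2$ to order $k-1$, and use $\|\varphi_s^{(k)}\|_1\le s^{-k}\sqrt{k!}$. The polynomial terms integrate to zero against $f$, so
\[
\|(f/s)*\varphi_s\|_1\le\|f/s\|_1\,\frac{(s/2)^k\|\varphi_s^{(k)}\|_1}{k!}\le2^{-k}\le n^{-2}.
\]
The conditional total variation distance is thus at most $1/n$.

Altogether, $\TV(P_0,P_1)\le c_2+1/2+C/n\le3/4$. By \eqref{eq:lecam},
\[
\calR(X)\ge ch^\alpha\ge c\big(h_*/(\kappa^{3/2}\ell^2)\big)^\alpha\ge c\,\kappa^{-3/2}\ell^{-2}h_*^\alpha .
\]
This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:gauss}}

Write $X=Z\Omega^{1/2}$, where $Z$ has i.i.d.\ standard normal entries. Let $t:=h_n\vee\omega$, so that $nt\ge n^{2\alpha/(2\alpha+1)}$. Put
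\[
\Gamma:=(\sigma^{-2}Z^\top Z+t^{-1}I)^{-1},\qquad\tau:=n^{-1}\tr\Gamma .
\]
The matrix $\Sigma(t,\dots,t)$ is within a factor $K$ of $\Omega^{-1/2}\Gamma\Omega^{-1/2}$ in the semidefinite order. Assertions about $Z$ below hold with probability tending to one.

Let $s_1\le\dots\le s_n$ be the square roots of the eigenvalues of $Z^\top Z$. We use the following consequence of \citet[Theorem~1.2]{Szarek} and the standard bound on the operator norm. For $1\le i\le p$, the $i$th smallest singular value of a $p\times p$ standard Gaussian matrix lies in
\begin{equation}\label{eq:szarek}
[\,ci/\sqrt p,\ Ci/\sqrt p\,]\qquad\text{with probability at least }1-C\exp(-ci).
\end{equation}
Set $d:=(m-n)_+$.

\paragraph{Step 1. The bound $\tau\le Ct^2$.}
If $t\ge1/8$, this follows from $\tau\le t$. Assume $t<1/8$.

Suppose first that $t\ge\max\{(\sigma^2/n)^{1/3},1-m/n\}$. Delete rows of $Z$, or add at most $nt$ independent rows, to make it square. Interlacing and \eqref{eq:szarek} give $s_i\ge ci/\sqrt n$ for all $i\ge2nt$. Hence
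\[
n\tau\le2nt^2+C\sigma^2n\sum_{i\ge2nt}i^{-2}\le2nt^2+C\sigma^2/t\le Cnt^2 .
\]

Otherwise, the definition of $\omega$ forces $d>0$, $t^2\ge\sigma^2/d$ and $t^3<\sigma^2/n$. So $d>nt$. Each diagonal entry of $(Z^\top Z)^{-1}$ is the reciprocal of a $\chi^2_{d+1}$ variable, and all of them are at most $2/d$. Thus $\tau\le2\sigma^2/d\le2t^2$.

\paragraph{Step 2. The bound $\tau\ge ct^2$ when $t=\omega$.}
If $n-m\ge n\omega$, at least $n\omega$ eigenvalues of $\Gamma$ equal $\omega$, and the claim follows.

Otherwise $q:=\max\{n\omega,d\}$ satisfies $q\omega^2\le\sigma^2$. Let $i:=\lceil\min\{n,q\}\rceil$ and $p:=n+d$. Then $i\ge n\omega$ and $ip/n\ge q$. Complete $Z$ to a $p\times p$ Gaussian matrix by adding rows or columns. Interlacing and \eqref{eq:szarek} give $s_i\le C(i+d)/\sqrt p\le Cq/\sqrt p$. Therefore
\[
\tau\ge\frac i{2n}\min\Big\{\omega,\frac{\sigma^2}{s_i^2}\Big\}\ge c\min\Big\{\omega^2,\frac{\sigma^2}q\Big\}=c\,\omega^2 .
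\]

\paragraph{Step 3. The weights.}
The law of $\Gamma$ is invariant under orthogonal conjugation. Fix a unit vector $x$ and condition on the spectrum of $\Gamma$. Then $\|\Gamma^{1/2}x\|_2$ is a $\sqrt t$-Lipschitz function of a uniform point on the sphere, with second moment $\tau$. Concentration on the sphere \citep[Theorem~5.1.4]{Vershynin} gives
\begin{equation}\label{eq:sphere}
\PP\big(\big|\|\Gamma^{1/2}x\|_2-\sqrt\tau\big|>\delta t\big)\le C\exp(-c\delta^2nt),\qquad\delta>0 .
\end{equation}
Apply this to the $n$ normalized columns of $\Omega^{-1/2}$. By Step~1, $\Sigma(t,\dots,t)_{jj}\le Ct^2$ for all $j$. Lemma~\ref{lem:weights} gives $\max_jw_j\le Ct$. Hence $h_*\le Ct$, and the upper bound follows from Theorem~\ref{thm:upper}.

If $\omega<h_n$, the lower bound follows from \eqref{eq:main} and $\theta\le1$. Assume from now on that $t=\omega$. Step~2, \eqref{eq:sphere} and Lemma~\ref{lem:weights} give $\min_jw_j\ge c\omega$. Consequently $h_*\ge c\omega$ and $\Sigma\succeq c\,\Omega^{-1/2}\Gamma\Omega^{-1/2}$.

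\paragraph{Step 4. The design is diffuse.}
Fix a set $J$ with $|J|\le c_4n\omega$. The unit sphere of the subspace $\Omega^{-1/2}\RR^J$ has a $\frac14$-net with at most $9^{|J|}$ points. If $c_4$ is small, Step~2 and \eqref{eq:sphere} show that $\|\Gamma^{1/2}x\|_2\in[0.9\sqrt\tau,1.1\sqrt\tau]$ on the net. Then $\|\Gamma^{1/2}x\|_2\le\frac43(1.1)\sqrt\tau$ on the whole sphere, and hence $\|\Gamma^{1/2}x\|_2\ge\sqrt\tau/2$ there. It follows that $\Sigma_{JJ}\succeq cW_{JJ}^2$, with probability tending to one uniformly in $J$.

Now draw $J$ independently of $X$, including each index independently with probability $c_4\omega/2$. Then $|J|\le c_4n\omega$ with probability tending to one. By Fubini's theorem and Markov's inequality, with probability tending to one over $X$,
\[
\PP\big(\Sigma_{JJ}\succeq cW_{JJ}^2\mid X\big)\ge\tfrac12 .
\]
For a large constant $\kappa$ we have $1/\kappa\le c$ and $w_j/\kappa\le c_4\omega/2$ for all $j$. The matrix inequality is inherited by subsets, so the design is $\kappa$-diffuse. Theorem~\ref{thm:diffuse} gives $\calR(X)\ge c\ell^{-2}\omega^\alpha$. \qed

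\end{document}
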